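# THE CONVERGENCE RADIUS OF LIFTED NEWTON METHODS ON LONG UNSTABLE CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the convergence radius of Newton's method, and of the Gauss–Newton method for zero-residual problems, depends on which intermediate variables are lifted. The function is evaluated by a chain of $T$ smooth stages, and the fully lifted problem is assumed to be well conditioned. All methods start from the same simulated trajectory, whose error is measured in the maximum norm. Let $\lambda$ be the fastest growth rate of perturbations along the chain and $\nu\ge0$ the slowest rate at which the unknowns act on it. If $\lambda\le2\nu$, the nonlifted radius is not exponentially small, however unstable the chain is. If $\lambda>2\nu$, the rate $\lambda$ is simple, and two curvature constants are nondegenerate, then the nonlifted radius is $\exp(-\frac23(\lambda-2\nu)T+o(T))$, while the fully lifted radius is at least $e^{-o(T)}$. Under the same conditions we find the radius, with its exact leading constant, for every lifting in which one segment dominates. In the nondegenerate case, nonlifted iterations that stay near the solution need $\exp((\lambda-2\nu)T+o(T))$ steps in the worst case, even with optimal damping. For $\nu>0$, a graded set of $O(\log T)$ nodes removes the exponential loss. We verify the hypotheses for boundary value and estimation problems along typical orbits of ergodic systems, with nondegeneracy holding after an arbitrarily small random quadratic perturbation.

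**Key words.** Newton-type methods, lifting, multiple shooting, region of attraction, Lyapunov exponents

**AMS subject classifications.** 65H10, 65L10, 90C55, 37D25

## 1. Introduction

Multiple shooting has been preferred to single shooting for unstable dynamics for more than fifty years [2, 4, 11]. Albersmeyer and Diehl [1] recognized it as an instance of a general operation, the "lifting" of intermediate variables, and showed how to carry it out at almost no extra cost per iteration. Two of its benefits are clear: the new variables can be initialized freely, and rounding errors do less harm. Their experiments show a further benefit, which persists when both methods are initialized identically. They analyzed it for scalar chains and expected it also for long repetitions of one function. They left open what happens in several dimensions and which variables should be lifted.

The classical account of the region of attraction rests on estimates of Kantorovich type, whose constants grow exponentially with the length of the shooting intervals; see [2, 6, 14]. These estimates are sufficient conditions and do not show that single shooting fails. Asymptotic rates do not separate the methods either, since Baumgärtner, Messerer, and Diehl [3] proved that the Gauss–Newton variants have the same linear rate. The choice of nodes is studied numerically in [7, 9]. Gonzalez et al. [8] and Lu et al. [10] relate the conditioning of time-parallel Newton methods to the largest growth rate of the dynamics. They treat initial value problems, for which instability makes the lifted system itself ill conditioned.

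In this paper we compute the convergence radius for long chains whose fully lifted problem is well conditioned. It is governed by two growth rates: the fastest rate $\lambda$ of the chain, and the slowest rate $\nu\ge 0$ at which the unknowns act. Suppose that the nodes cut the chain into segments of lengths $\tau_j$, and that $s_j$ stages follow the $j$th segment. We prove that, up to subexponential factors, the radius is at least $e^{-E}$, where

$$E=\max_j E_j,\qquad E_j=g\tau_j-\nu s_j,\qquad g=\tfrac23\max(\lambda-2\nu,0). \tag{1.1}$$

The main result is that this bound is attained, with an explicit leading constant, whenever one segment dominates, $\lambda$ is simple, and two curvature constants are nondegenerate.

Instability alone therefore does not make the radius of single shooting exponentially small. What does so is a spread of growth rates beyond the ratio $2:1$, and this cannot occur in a scalar chain. Above that ratio the rescaled iteration follows the recursion

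$$\alpha_{k+1}=(\alpha_k^2-\alpha_{k-1}^2)^2, \tag{1.2}$$

which does not depend on the problem. The radius is set by its cycle $0,1,1,0,1,1,\dots$.

We borrow the description of a single shooting step as a linear step followed by a simulation from [3, 7]. The ratio $2:1$ is the first resonance in the theory of normal forms [13], although no normal forms are needed here. All results concern exact arithmetic and the worst starting point in a ball. Nonzero residuals and inequality constraints are not treated.

Section 2 defines the iterations and states the assumptions. We prove the lower bound (1.1) in section 3 and obtain the exact radius in section 4, where we also discuss the placement of nodes. Section 5 determines the cost of using damping instead of lifting. Section 6 gives examples and section 7 concludes. The hypotheses for the examples are verified in the appendix.

## 2. Lifted Newton methods for chains

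We consider a function $F$ evaluated by

$$x_0=B_0u,\qquad x_t=f_t(x_{t-1})+B_tu\quad(1\le t\le T),\qquad F(u)=Cx, \tag{2.1}$$

where $x_t\in\mathbb R^n$, $x=(x_0,\dots,x_T)$, and $B_t$, $C$ are matrices. The unknown $u$ may contain initial values and controls. Parameters and nonlinear outputs can be carried as additional states.

We assume that $F(u)=0$ has a solution and shift it to the origin, so that $f_t(0)=0$. A sequence $x$ that satisfies (2.1) for some $u$ is called a *trajectory*. Euclidean norms are written $|\cdot|$, and

$$\|x\|=\max_t|x_t|,\qquad \|x\|_\omega=\max_t e^{\omega(T-t)}|x_t|.$$

### 2.1. The iteration

A *lifting* $\mathcal P$ is a partition of $\{0,\dots,T\}$ into consecutive segments $I_j=\{a_j,\dots,b_j\}$, $1\le j\le J$. Its nodes are the variables $x_{a_j}$ with $j\ge2$. We put $\tau_j=b_j-a_j$ and $s_j=T-b_j$. The nonlifted method has one segment, and the fully lifted method has $T+1$.

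For a sequence $x$ and defects $d=(d_1,\dots,d_T)$, consider the linear problem

$$\min_{v,z}|Cz|\quad\text{s.t.}\quad z_0=B_0v,\qquad z_t=f_t'(x_{t-1})z_{t-1}+B_tv+d_t, \tag{2.2}$$

and write its solution as $z=S(x)d$. For a regular square system the minimum is zero, and we obtain Newton's method. For an overdetermined system we obtain the Gauss–Newton method.

An iterate $x$ satisfies (2.1) except at the nodes. By the chain rule, every lifting leads to the same linear step

$$z=L(x):=S(x)d(x),\qquad d_t(x)=f_t(x_{t-1})-f_t'(x_{t-1})x_{t-1}. \tag{2.3}$$

The new unknown is the corresponding $v$, the new nodes are $z_{a_j}$, and the remaining states are simulated. The new iterate is thus $z+y$, where on each segment $I=\{a,\dots,b\}$

$$y_a=0,\qquad y_t=f_t(z_{t-1}+y_{t-1})-f_t(x_{t-1})-f_t'(x_{t-1})(z_{t-1}-x_{t-1}). \tag{2.4}$$

These are the iterates computed by the algorithms of [1].

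The *convergence radius* $\rho(\mathcal P)$ is the supremum of all $\delta$ such that the iteration is defined and converges to zero from every trajectory $x^0$ with $\|x^0\|<\delta$. All liftings receive the same starting points, so none profits from a better initialization.

### 2.2. Assumptions

We consider one problem for each large $T$. The rates $\lambda,\nu\ge0$ are fixed, and $M=M_T\ge T$ satisfies $\log M=o(T)$. Put

$$A_t=f_t'(0),\qquad \Phi(t,i)=A_t\cdots A_{i+1}.$$

Let $\mathcal V$ be the space of *linearized trajectories*, that is, of sequences satisfying the constraints of (2.2) for $x=0$, $d=0$, and some $v$. The following conditions are assumed throughout.

- **(A1)** Each $f_t$ is $C^3$ on the ball of radius $1/M$, with derivatives of orders one to three bounded by $M$.
- **(A2)** $\|\Phi(t,i)\|\le Me^{\lambda(t-i)}$ for $i\le t$.
- **(A3)** For $\|x\|\le1/M$, problem (2.2) has a unique solution. The operator norms induced by $\|\cdot\|$ and by $\|\cdot\|_\nu$ are at most $M$ for $S(x)$ and at most $M\|x\|$ for $S(x)-S(0)$.
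- **(A4)** $\|\xi\|_\nu\le M\|\xi\|$ for all $\xi\in\mathcal V$.

For $\nu=0$, (A3) says that the fully lifted problem is well conditioned, and (A4) is void. If $\lambda<2\nu$, we replace $\lambda$ by $2\nu$, which affects neither (A2) nor (1.1). Hence $\lambda\ge2\nu$ in all proofs.

We write $p\lesssim q$, or $p=O(q)$ in error terms, if the size of $p$ is at most $M^cq$ for large $T$, with $c$ independent of $T$ and $\mathcal P$. A quantity is *small* if it is at most $M^{-c}$ for a sufficiently large fixed $c$. Sums over the stages cost a factor $\lesssim1$, and every exponentially decaying quantity is small.

## 3. Local convergence for an arbitrary lifting

We estimate the linear step and the simulation separately and then combine the two.

### 3.1. The linear step

Define the quadratic maps

$$H(x)_t=\tfrac12f_t''(0)[x_{t-1},x_{t-1}],\qquad Q(x)=-S(0)H(x).$$

Since $d_t(x)=-H(x)_t+O(|x_{t-1}|^3)$, condition (A3) gives, for small $\|x\|$,

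$$\|L(x)\|_\nu+\|Q(x)\|_\nu\lesssim\|x\|_{\nu/2}^2,\qquad \|L(x)-Q(x)\|_\nu\lesssim\|x\|_{\nu/2}^3. \tag{3.1}$$

We also need to compare trajectories with linearized trajectories. Let $R(x)_t=f_t(x_{t-1})-A_tx_{t-1}$, so that $\|R(x)\|_\omega\lesssim\|x\|\|x\|_\omega$ for $\omega\in\{0,\nu\}$. If $x$ is a small trajectory, then $\xi=x-S(0)R(x)$ belongs to $\mathcal V$, and $\|\xi\|\le2\|x\|$. By (A3) and (A4),

$$\|x\|_\nu\lesssim\|x\|+\|x\|\|x\|_\nu .$$

Absorbing the last term yields

$$\|x\|_\nu\lesssim\|x\|,\qquad \|x-\xi\|_\nu\lesssim\|x\|^2. \tag{3.2}$$

Conversely, let $\xi\in\mathcal V$ be small. Then $x\mapsto\xi+S(0)R(x)$ is a contraction of the ball $\|x\|\le2\|\xi\|$. Its fixed point is a trajectory that satisfies (3.2) and depends continuously on $\xi$.

### 3.2. The simulation

On a segment $I=\{a,\dots,b\}$ put

$$|x|_{I,\omega}=\max_{t\in I}e^{\omega(b-t)}|x_t|,\qquad (\Phi_Id)_t=\sum_{a<i\le t}\Phi(t,i)d_i .$$

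By (A2), the operator $\Phi_I$ has norm $\lesssim1$ with respect to $|\cdot|_{I,\lambda}$.

Let $x,z$ be any two small sequences, let $\Delta=z-x$, and define $y$ by (2.4). As long as $y$ is small, Taylor's formula gives

$$y_t=A_ty_{t-1}+H(\Delta)_t+O\big((|x_{t-1}|+|z_{t-1}|+|y_{t-1}|)(|y_{t-1}|+|\Delta_{t-1}|^2)\big).$$

We solve this recursion with $\Phi_I$ and absorb the error term containing $y$, whose coefficient is small. The result is

$$|y|_{I,\lambda}\lesssim|\Delta|_{I,\lambda/2}^2, \tag{3.3}$$

$$|y-\Phi_IH(\Delta)|_{I,\lambda}\lesssim(\|x\|+\|z\|+\|y\|)\,|\Delta|_{I,\lambda/2}^2. \tag{3.4}$$

These estimates hold if $y$ is known to be small. They also hold if instead $|\Delta|_{I,\lambda/2}$ is small. In that case, smallness of $y$ up to time $t-1$ gives (3.3) up to time $t$ and hence smallness of $y_t$, and we conclude by induction.

### 3.3. A lower bound on the radius

Set

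$$K_j=e^{3E_j/2}=e^{(\lambda-2\nu)\tau_j-3\nu s_j/2},\qquad K=\max_jK_j\ge1,$$

and introduce the norm

$$[y]=\max_j e^{\nu s_j/2}|y|_{I_j,\lambda/2}.$$

A comparison of the weights shows that

$$\|y\|_{\nu/2}\le[y],\qquad e^{\nu s_j/2}|z|_{I_j,\lambda/2}^2\le K_j\|z\|_\nu^2. \tag{3.5}$$

We keep the two parts of each iterate $x=z+y$ separate, starting with $(z,y)=(x^0,0)$. Let $(z^+,y^+)$ be the next pair, so that $\Delta=(z^+-z)-y$. From (3.1), (3.3), and (3.5) we get

$$\|z^+\|_\nu\lesssim(\|z\|_\nu+[y])^2,\qquad e^{\nu s_j/2}|y^+|_{I_j,\lambda/2}\lesssim K_j\|z^+-z\|_\nu^2+[y]^2, \tag{3.6}$$

provided that the right-hand sides are small.

The large factor $K_j$ multiplies only the linear part. The simulation error $y$ can therefore be much larger than $z$, and the appropriate measure of the error is

$$\vartheta=\max\big(K^{2/3}\|z\|_\nu,\ K^{1/3}[y]\big).$$

If $\vartheta$ is small, (3.6) applies and gives $\|z^+\|_\nu\lesssim K^{-2/3}\vartheta^2$ and $[y^+]\lesssim K^{-1/3}\vartheta^2$. Thus

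$$\vartheta^+\lesssim\vartheta^2. \tag{3.7}$$

By (3.2), the initial value of $\vartheta$ is $\lesssim K^{2/3}\|x^0\|$. This proves the following theorem.

**Theorem 1** (lower bound on the radius). *Under* (A1)–(A4), *every lifting satisfies*

$$\rho(\mathcal P)\gtrsim e^{-E},$$

*with $E$ given by* (1.1). *In particular, the fully lifted method has radius at least $e^{-o(T)}$. If $\lambda\le2\nu$, the same holds for every lifting and for the nonlifted method.*

## 4. The exact convergence radius

We now show that Theorem 1 is sharp. In addition to (A1)–(A4), we assume that the fastest rate is simple and that one segment dominates.

- **(A5)** There are a fixed $\lambda'<\lambda$ and vectors with $|p_t|\le Me^{\lambda t}$ and $|q_t|\le Me^{-\lambda t}$ such that $\|\Phi(t,i)-p_tq_i^\top\|\le Me^{\lambda'(t-i)}$ for $i\le t$.
- **(A6)** For a fixed $\theta>0$ we have $E\ge\theta T$, and $E_j\le E-\theta T$ for all segments but one.

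Denote the dominant segment by $I=\{a,\dots,b\}$, and put $\tau=b-a$ and $s=T-b$. Condition (A6) implies $\lambda>2\nu$ and $\tau\ge\theta T/g$. For the nonlifted method it is equivalent to $\lambda>2\nu$. After increasing $\lambda'$ we may assume $\lambda'\ge\max(2\nu,\lambda/2)$.

### 4.1. Two curvature constants

Define a sequence $P$, equal to zero outside $I$, and a quadratic form $\kappa$ by

$$P_t=e^{-\lambda b-\nu s/2}p_t\quad(t\in I),\qquad \kappa(z)=e^{\lambda b+\nu s/2}\sum_{a<t\le b}q_t^\top H(z)_t .$$

Then $[P]\lesssim1$ and $|\kappa(z)|\lesssim K\|z\|_\nu^2$. The sequence $P$ is the fastest mode on $I$, and $\kappa(z)$ measures how strongly a step $z$ excites it. More precisely, if $\Phi_IH(z)$ is extended by zero, then

$$[\Phi_IH(z)-\kappa(z)P]\lesssim Ke^{-(\lambda-\lambda')\tau}\|z\|_\nu^2. \tag{4.1}$$

To see this, write the difference at time $t\in I$ as

$$\sum_{a<i\le t}\big(\Phi(t,i)-p_tq_i^\top\big)H(z)_i-\sum_{t<i\le b}p_tq_i^\top H(z)_i .$$

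Both sums are $\lesssim e^{\lambda'(t-a)-2\nu(T-a)}\|z\|_\nu^2$. After multiplication by the weight in $[\cdot]$, this bound is largest at $t=b$, which gives (4.1).

An error $P$ produces, to second order, the linear step $Y:=Q(P)$, and $\|Y\|_\nu\lesssim[P]^2\lesssim1$. The two constants that determine the radius are

$$\beta=\max\{|\kappa(\xi)|:\xi\in\mathcal V,\ \|\xi\|\le1\},\qquad \gamma=\kappa(Y). \tag{4.2}$$

Both are $\lesssim K$ in modulus. Our last assumption excludes exponentially accurate cancellation in them.

- **(A7)** $\beta\ge K/M$ and $|\gamma|\ge K/M$.

Since $|\gamma|\lesssim K[P]^4$, this also gives $[P]\gtrsim1$.

### 4.2. The limit of the iteration

Let $\varepsilon=\gamma^{-1/3}$, using the real cube root. Then $K^{-1/3}\lesssim|\varepsilon|\lesssim K^{-1/3}$. We rescale the two parts of an iterate by

$$z=\varepsilon^2\zeta,\qquad y=\varepsilon\eta,\qquad w=(\zeta,\eta),$$

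and give $w$ the norm $\|\zeta\|_\nu+[\eta]$. Let $\mathcal N$ denote one iteration in these variables.

By (A6), there is a fixed $\theta'>0$ such that $r=e^{-\theta'T}$ satisfies

$$|\varepsilon|^{1/2}\le r^4,\qquad e^{-(\lambda-\lambda')\tau}\le r^4,\qquad K_j/K\le r^4\quad(I_j\ne I).$$

We claim that, on every ball of radius $\lesssim1$, the map $\mathcal N$ is defined and continuous and satisfies

$$\mathcal N(w)=\Psi(w)+O(r^4),\qquad \Psi(\zeta,\eta):=\Big(Q(\eta),\ \gamma^{-1}\kappa\big(Q(\eta)-\zeta\big)P\Big). \tag{4.3}$$

Indeed, (3.1) gives $\zeta^+=Q(\eta)+O(|\varepsilon|)$. The right-hand sides of (3.6) are then $O(|\varepsilon|)$, so the step is defined. It is continuous because (2.2) is uniquely solvable. On the segments other than $I$, (3.6) bounds the contribution to $[\eta^+]$ by $O(K_j/K+|\varepsilon|)$.

On $I$ we have $\Delta=\varepsilon^2(\zeta^+-\zeta)-\varepsilon\eta$. Measured by $e^{\nu s/4}|\cdot|_{I,\lambda/2}$, the first term is $O(|\varepsilon|^{1/2})$ by (3.5), and the second is $O(|\varepsilon|)$. Hence (3.4) gives, on $I$ and in the norm $[\cdot]$,

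$$y^+=\varepsilon^4\Phi_IH(\zeta^+-\zeta)+O(|\varepsilon|^{3/2}).$$

We apply (4.1), divide by $\varepsilon$, and use $\varepsilon^3=1/\gamma$. This proves (4.3).

The polynomial map $\Psi$ has values and Lipschitz constant $\lesssim1$ on such balls. Therefore $\mathcal N^i=\Psi^i+O(r^4)$ also for $i=2,3$.

The map $\Psi$ is essentially planar. Put

$$\iota(\sigma,\alpha)=(\sigma^2Y,\alpha P),\qquad m(\sigma,\alpha)=\big(\alpha,(\alpha^2-\sigma^2)^2\big).$$

The map $m$ is the recursion (1.2), and $\kappa(Y)=\gamma$ gives $\Psi\circ\iota=\iota\circ m$. Moreover, $\Psi^2=\iota\circ\pi$, where

$$\pi(\zeta,\eta)=\Big(\alpha,\ \gamma^{-1}\kappa\big(\alpha^2Y-Q(\eta)\big)\Big),\qquad \alpha=\gamma^{-1}\kappa\big(Q(\eta)-\zeta\big).$$

The map $\pi$ has Lipschitz constant $\lesssim1$ on the same balls, and $\pi\circ\iota=m^2$. Consequently, if $|\sigma|,|\alpha|\le2$ and $w$ lies within distance $\omega\le1$ of $\iota(\sigma,\alpha)$, then

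$$\mathcal N^i(w)=\iota\big(m^i(\sigma,\alpha)+O(\omega)\big)+O(r^4),\qquad i=2,3. \tag{4.4}$$

The last error term does not depend on $\omega$. Thus deviations from the image of $\iota$ do not accumulate.

It remains to compute the first step. Put

$$\delta_*=(|\varepsilon|/\beta)^{1/2}=\beta^{-1/2}|\gamma|^{-1/6},$$

so that $\delta_*\lesssim\varepsilon^2$. Let $x^0$ be a trajectory with $\|x^0\|\le2\delta_*$, and let $\xi$ be associated with it as in (3.2). Then $w^0=(\xi/\varepsilon^2,0)+O(\varepsilon^2)$, and (4.3) yields

$$w^1=\iota\big(0,\kappa(\xi)/\varepsilon\big)+O(r^4). \tag{4.5}$$

### 4.3. The two sides of the threshold

*Convergence below $\delta_*$.* For $0\le\alpha\le1$, let $W_\alpha$ be the set of points within distance $r^3$ of $\iota([-\alpha,\alpha]^2)$. Suppose that $\|x^0\|\le(1-r)\delta_*$. Then

$$|\kappa(\xi)/\varepsilon|\le(1-r)^2\big(1+O(\varepsilon^2)\big)\le1-r,$$

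so $w^1\in W_{1-r}$.

Since $m^2$ maps $[-\alpha,\alpha]^2$ into $[0,\alpha^4]^2$, (4.4) gives $\mathcal N^2(W_\alpha)\subset W_{\alpha^4+r^2}$ for $\alpha\le1-r$. The concave function $\alpha-\alpha^4-r^2$ is positive at $2r^2$ and at $1-r$, so it has a positive minimum between these points. After finitely many steps the iterate therefore lies in $W_{2r^2}$. There $\vartheta\lesssim r^2$, and (3.7) gives convergence to zero.

*Failure near $\delta_*$.* We use a topological argument of Ważewski type. Because $[P]\gtrsim1$, there is a linear functional $\ell$ of norm $\lesssim1$ with $\ell(\zeta,\alpha P)=\alpha$ for all $\zeta$ and $\alpha$. Let

$$\mathcal B=\big\{w:\ |\ell(w)-1|\le r,\ \ \operatorname{dist}\big(w,\iota(0,\ell(w))\big)\le r^2\big\}.$$

A *crossing* is a path in $\mathcal B$ that joins the faces $\ell=1-r$ and $\ell=1+r$.

For $|\alpha-1|\le r$, direct calculation gives

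$$m^3(0,\pm\alpha)=\Big((\alpha^8-\alpha^2)^2,\ \big(\alpha^8-(\alpha^8-\alpha^2)^4\big)^2\Big)=(0,\alpha^{16})+O(r^2).$$

Let $w$ lie within $r^2$ of $\iota(0,\pm\alpha)$. By (4.4), and because $\iota$ is quadratic in its first argument,

$$\mathcal N^3(w)=\iota(0,\alpha')+O(r^4),\qquad \alpha'-1=16(\alpha-1)+O(r^2). \tag{4.6}$$

Thus $\mathcal N^3(w)$ satisfies the second condition in the definition of $\mathcal B$, and the values $\alpha=1\pm r$ are carried beyond the corresponding faces. The image of a crossing under $\mathcal N^3$ therefore contains a crossing as a subpath.

Choose $\xi^*\in\mathcal V$ with $\|\xi^*\|=1$ and $|\kappa(\xi^*)|=\beta$. For $\alpha\in[1-r,1+r]$, start from the trajectory associated with $\sqrt\alpha\,\delta_*\xi^*$. These trajectories depend continuously on $\alpha$ and have norm less than $(1+r)\delta_*$. By (4.5), $w^1=\iota(0,\pm\alpha)+O(r^4)$. By (4.6), the path $\alpha\mapsto w^4$ contains a crossing.

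Repeating the argument gives nested compact intervals of parameters on which $w^4,w^7,w^{10},\dots$ are crossings. For a parameter in their intersection, $w^{1+3i}\in\mathcal B$ for all $i\ge1$. This iteration does not converge to zero, because $x^k\to0$ would imply $L(x^k)\to0$ and hence $w^k\to0$.

The two arguments together prove our main result.

**Theorem 2** (exact convergence radius). *Under* (A1)–(A7), *there is $\theta'>0$ such that, for all large $T$,*

$$\left|\frac{\rho(\mathcal P)}{\beta^{-1/2}|\gamma|^{-1/6}}-1\right|\le e^{-\theta'T},$$

*with $\beta$ and $\gamma$ given by* (4.2). *Hence $\rho(\mathcal P)=e^{-E+o(T)}$. For the nonlifted method, where* (A6) *means $\lambda>2\nu$, this reads*

$$\rho=\exp\big(-\tfrac23(\lambda-2\nu)T+o(T)\big).$$

### 4.4. Placement of the nodes

Let $g>0$. We minimize $E$ over liftings with at most $J$ segments. Define

$$\chi_J=\frac{\nu}{(1+\nu/g)^J-1}\quad\text{if }\nu>0,\qquad \chi_J=\frac gJ\quad\text{if }\nu=0 .$$

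For $D\ge0$, the recursion $\sigma\mapsto\sigma+(D+\nu\sigma)/g$, started at zero, reaches $D/\chi_J$ after $J$ steps.

With $s_0=T+1$, every lifting satisfies

$$s_{j-1}-s_j=\tau_j+1\le(E+g+\nu s_j)/g.$$

Comparison with the recursion gives $T+1\le(E+g)/\chi_J$.

Conversely, put $D=\chi_J(T+1)$ and choose the segments backward from the end by

$$\tau_j=\lfloor(D+\nu s_j)/g\rfloor, \tag{4.7}$$

truncating at time zero. Each untruncated segment has $\tau_j+1\ge(D+\nu s_j)/g$. Hence at most $J$ segments cover the chain, and $E\le D$. Theorems 1 and 2 now give the following.

**Corollary 3** (choice of nodes). *Assume* (A1)–(A4) *and $\lambda>2\nu$. The lifting* (4.7) *has at most $J$ segments and radius $\gtrsim e^{-\chi_JT}$. Every lifting with at most $J$ segments for which* (A5)–(A7) *hold has radius $\lesssim e^{-\chi_JT}$. If $\nu>0$, a number of nodes proportional to $\log T$ suffices for a radius $\gtrsim1$.*

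For $\nu=0$ the nodes (4.7) are equidistant. For $\nu>0$ the segments shrink geometrically toward the end of the chain.

The upper bound does not cover liftings in which several $E_j$ tie for the maximum, and (4.7) is such a lifting. For fixed $J$, however, (A6) holds on an open dense set of relative node positions, and $\chi_J$ is the infimum of $\lim E/T$ over that set.

## 5. The cost of damping

The usual remedy for a small radius is to shorten the steps [6]. We determine its cost for the nonlifted method when $\lambda>2\nu$. Here $I=\{0,\dots,T\}$ and $K=e^{(\lambda-2\nu)T}$.

A step of length $h_k\in[0,1]$ replaces $u$ by $u+h_k(v-u)$. With $\Delta^k=L(x^k)-x^k$, the new trajectory is

$$x^{k+1}=x^k+h_k\Delta^k+y^k, \tag{5.1}$$

where $y^k$ solves (2.4) with $x=x^k$ and $z=x^k+h_k\Delta^k$.

*A sufficient step length.* For small $x^k$, (3.1) and (3.2) give $\|\Delta^k\|_\nu\lesssim\|x^k\|$. For $h_k=1/K$, (3.3) and (3.5) then give $\|y^k\|\lesssim\|x^k\|^2/K$. Hence

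$$\|x^{k+1}\|\le\Big(1-\frac1{2K}\Big)\|x^k\|.$$

*A lower bound for all step lengths.* In place of (A5)–(A7) we need only the following condition.

- **(A8)** There is $\xi\in\mathcal V$ with $\|\xi\|=1$ and $\|\Phi_IH(\xi)\|\ge K/M$.

Choose a functional $\ell$ of norm one for $\|\cdot\|$ such that the quadratic form $\varphi=\ell\circ\Phi_IH$ has $\varphi(\xi)\ge K/M$. Put

$$\|x\|_*=K^{-1/2}\|x\|_{\lambda/2}\le\|x\|_\nu .$$

With respect to $\|\cdot\|_*$, the form $\varphi$ has norm $\lesssim K$. It follows that $1\lesssim\|\xi\|_*\lesssim1$.

Let $\delta=M^{-c}$ with $c$ sufficiently large. The implied constants below do not depend on $c$. Start from the trajectory associated with $\delta\xi$, and suppose that

$$\|x^k\|\le\delta^{3/4}\quad(0\le k\le N),\qquad \|x^N\|\le\delta^2. \tag{5.2}$$

Then $\|L(x^k)\|_\nu\lesssim\delta^{3/2}$ and $\|\Delta^k\|\le2\delta^{3/4}$. For $k<N$, (5.1) gives $\|y^k\|\le4\delta^{3/4}$. Thus (3.3) and (3.4) apply, and $\|y^k\|_*\lesssim K^{1/2}h_k^2\delta^{3/2}$.

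Write

$$\Pi_k=\prod_{i<k}(1-h_i),\qquad \Sigma_k=K\sum_{i<k}h_i^2.$$

When we solve (5.1) for $x^k$, the coefficients of the terms $L(x^i)$ are nonnegative and sum to at most one. Therefore

$$\|x^k-\Pi_k\delta\xi\|_*\lesssim\delta^{3/2}\big(1+K^{-1/2}\Sigma_k\big). \tag{5.3}$$

Let $N'$ be the first index with $\Pi_{N'}<\frac12$ or $\Sigma_{N'}>K^{1/2}$. Such an index $N'\le N$ exists. Otherwise (5.3) would give $\|x^N\|_*\gtrsim\delta$, whereas (3.2) and (5.2) give $\|x^N\|_*\lesssim\delta^2$.

For $k<N'$, (5.3) shows that $\Delta^k=-\Pi_k\delta\xi+O(\delta^{3/2})$ in $\|\cdot\|_*$. By (3.4),

$$\ell(y^k)=h_k^2\big(\Pi_k^2\delta^2\varphi(\xi)+O(K\delta^{9/4})\big)\ge\frac{K\delta^2h_k^2}{8M}.$$

The simulation errors thus all push in the same direction.

Since $\Pi_{N'-1}\ge\frac12$, we have $\sum_{k<N'}h_k\le1+\log2<2$. Applying $\ell$ to (5.1) and summing over $k<N'$ gives

$$\frac{\delta^2\Sigma_{N'}}{8M}\le6\delta^{3/4}.$$

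So $\Sigma_{N'}\le48M\delta^{-5/4}$, which is less than $K^{1/2}$ for large $T$. Hence $\Pi_{N'}<\frac12$, and therefore $\sum_{k<N'}h_k>\frac12$. The Cauchy–Schwarz inequality now yields

$$N\ge N'\ge\frac{K}{4\Sigma_{N'}}\ge\frac{K\delta^{5/4}}{192M}.$$

**Theorem 4** (optimal damping). *Assume* (A1)–(A4), (A8), *and $\lambda>2\nu$. Let $\delta=M^{-c}$ for a sufficiently large fixed $c$. For a starting trajectory with $\|x^0\|\le2\delta$, let $N(x^0)$ be the least number of nonlifted steps for which some step lengths in $[0,1]$ achieve* (5.2). *Then*

$$\max_{x^0}N(x^0)=\exp\big((\lambda-2\nu)T+o(T)\big).$$

By (3.7), the fully lifted method converges quadratically, with full steps, from all these starting points.

## 6. Examples

### 6.1. A planar example

Let $x_0=u\in\mathbb R^2$ and $F(u)=x_T$, and use at every stage the map

$$f(x)=\big(8x^{(1)}+(x^{(2)})^2,\ \ 2x^{(2)}+(x^{(1)})^2\big).$$

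Problem (2.2) is solved by backward recursion. Conditions (A1)–(A5) hold for large $T$ with $\lambda=\log8$, $\nu=\log2$, and $M=T$.

For the nonlifted method we have $K=2^T$ and

$$P_t=(8^{t-T},0),\qquad \kappa(z)=\sum_{t=1}^T8^{T-t}\big(z_{t-1}^{(2)}\big)^2,\qquad Y_t=\Big(0,\ 2^{t-T}\,\frac{1-32^{t-T}}{62}\Big).$$

Summing the geometric series gives $\beta\sim2^T/4$ and $\gamma\sim\beta/62^2$. Theorem 2 yields

$$\rho\sim\big(992\cdot4^{-T}\big)^{1/3}.$$

Now replace the coefficient $2$ in $f$ by $3$. The system becomes more unstable, but $\log8<2\log3$. By Theorem 1, the nonlifted radius is then bounded below by a fixed power of $1/T$.

### 6.2. Boundary value, estimation, and control problems

Let $f\in C^3(\mathbb R^n,\mathbb R^n)$ have a compact invariant set on which $f'$ is invertible. Fix an ergodic invariant probability measure on this set, with Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_n$ and $\lambda_1>0$. This includes unstable equilibria, unstable periodic orbits, and chaotic attractors. For an orbit $(o_t)$, put $f_t(x)=f(o_{t-1}+x)-o_t$. We consider two problems whose solution is this orbit.

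**(a) Boundary value problem.** Let $n_u$ be the number of positive exponents. Take $x_0=B_0u$ with $u\in\mathbb R^{n_u}$, and $F(u)=\bar Cx_T\in\mathbb R^{n_u}$. Put $\lambda=\lambda_1$ and $\nu=\lambda_{n_u}$.

**(b) Estimation from exact data.** Take $x_0=u$ and $F(u)=(x_0,\dots,x_T)$. Assume that some exponent is zero, as it is when the state contains a constant parameter. Put $\lambda=\lambda_1$ and $\nu=0$.

Our third problem has a control at every stage.

**(c) Tracking a steady state.** Consider a $C^3$ control system started at a steady state. Assume that its linearization is stabilizable and has open-loop spectral radius $e^\lambda>1$. Let $x_t$ contain the deviations of state and control, let $u$ be the control sequence, and take $F(u)=(x_0,\dots,x_T)$. Put $\nu=0$.

To *perturb* a stage means to add to its dynamics a homogeneous quadratic map, drawn uniformly from a fixed, arbitrarily small ball. Different stages are perturbed independently. This changes neither the solution nor the linearization at it. The following result is proved in the appendix.

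**Theorem 5** (validity of the assumptions). *Conditions* (A1)–(A4) *hold in* (c), *in* (b) *for almost every orbit, and in* (a) *for almost every orbit and almost all $B_0,\bar C$. They persist under perturbation. Moreover:*

1. *If the first stage is perturbed,* (A8) *holds almost surely whenever $\lambda>2\nu$.*
2. *In* (a) *and* (b), *suppose that $\lambda_1$ is simple. Then* (A5) *holds. If all stages are perturbed, then almost surely* (A7) *holds for all liftings satisfying* (A6). *For the nonlifted method it suffices to perturb the first and the last stage.*

In this generic sense, the nonlifted radius for (a) decays exponentially exactly when the largest exponent exceeds twice the smallest positive one. For (b) it is $\exp(-\frac23\lambda_1T+o(T))$. For (c), damped single shooting needs $\exp(\lambda T+o(T))$ steps in the sense of Theorem 4.

## 7. Conclusion

For long chains with a well-conditioned lifted problem, the nonlifted radius can be exponentially small only if $\lambda>2\nu$. It is exponentially small in that case whenever the fastest rate is simple and the curvature constants are nondegenerate. We have computed the radius, including its leading constant, for all such liftings with a dominant segment, and have shown that damping replaces the small radius by an exponential iteration count. The exponents, and with them the node placement (4.7), depend only on first derivatives along the solution. The exact radius for tied segments and the corresponding laws for nonzero residuals remain open.

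## Appendix. Proof of Theorem 5

We may replace $M$ by a fixed power of itself, so bounds of the form $\lesssim$ suffice. We use two published results.

First, by Oseledets' theorem [12], for almost every orbit there is a basis $v_1,\dots,v_n$ such that

$$t^{-1}\log|\Phi(t,0)v_i|\to\lambda_i,\qquad t^{-1}\log|\det\Phi(t,0)|\to\sum_i\lambda_i .$$

Second, let $\psi\neq0$ be a real polynomial of degree at most $D$ whose largest coefficient has modulus $|\psi|_c$, and let $Z$ be uniform on a fixed ball. The sublevel inequality for polynomials [5], together with equivalence of norms, gives

$$\operatorname{Prob}\big(|\psi(Z)|\le\omega|\psi|_c\big)\le C_0\,\omega^{1/D}, \tag{A.1}$$

where $C_0$ depends only on $D$ and the ball.

**Modal coordinates.** Let $V_t$ have the columns $e^{-\lambda_it}\Phi(t,0)v_i$. Its column norms and the modulus of its determinant are $e^{o(t)}$. Hence $\|V_t^{\pm1}\|\le M$ for $t\le T$, with a suitable subexponential $M$. With $\Lambda=\operatorname{diag}(\lambda_i)$,

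$$\Phi(t,i)=V_te^{\Lambda(t-i)}V_i^{-1}.$$

This proves (A2), and (A1) follows from compactness. If $\lambda_1$ is simple, then (A5) holds with $p_t=e^{\lambda t}V_t\mathbf e_1$ and $q_t=e^{-\lambda t}V_t^{-\top}\mathbf e_1$. These vectors also satisfy $|p_t|\gtrsim e^{\lambda t}$ and $|q_t|\gtrsim e^{-\lambda t}$.

Write $S_{t,i}$ for the blocks of $S(0)$. For (a) and (b) we shall prove, besides (A3) and (A4), that there is $\xi\in\mathcal V$ with $\|\xi\|=1$ such that

$$|\xi_a|\gtrsim e^{-\nu(T-a)},\qquad \|S_{a,b}\|\gtrsim e^{-\nu(b-a)}\qquad(0\le a<b\le T). \tag{A.2}$$

**Problem (a).** For almost every $B_0$, its range is complementary to the span of the $v_i$ with $i>n_u$. By adding vectors from this span, we can arrange that $v_1,\dots,v_{n_u}$ span the range of $B_0$ without changing their exponents. Then $\mathcal V$ consists of the first $n_u$ modes. This proves (A4), and mode $n_u$ gives the first part of (A.2).

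Let $U_T$ consist of the first $n_u$ columns of $V_T$. The coefficients of the polynomial $\bar C\mapsto\det(\bar CU_T)$ are, up to sign, the maximal minors of $U_T$, and the largest is $\gtrsim1$. By (A.1) with $\omega=T^{-2n_u}$ and the Borel–Cantelli lemma, $\|(\bar CU_T)^{-1}\|\lesssim1$ for almost every $\bar C$.

We now solve (2.2) at $x=0$ in modal coordinates. The modes $i>n_u$ start at zero and are computed forward. The terminal condition then determines the other modes at time $T$, and these are computed backward. The forward modes have exponents at most zero, and the backward modes have exponents at least $\nu$. Hence $S(0)$ has norm $\lesssim1$ in both required norms. For small $x$, the equation

$$z=S(0)\big(d+(f'(x)-A)z\big)$$

is solved by a Neumann series, which gives (A3).

Finally, the single defect $d_b=V_b\mathbf e_{n_u}$ has the solution $z_t=-e^{-\nu(b-t)}V_t\mathbf e_{n_u}$ for $t<b$ and $z_t=0$ for $t\ge b$. This gives the second part of (A.2).

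**Problems (b) and (c).** Here $S(x)$ gives the solution of minimal Euclidean norm of the linearized dynamics. At $x=0$ the constraint matrix $\mathcal D$ has a right inverse of norm $\lesssim1$. In (b), solve the positive modes backward and the others forward. In (c), use a stabilizing feedback. The formula $\mathcal D^\top(\mathcal D\mathcal D^\top)^{-1}$ then gives (A3), since passing between Euclidean and maximum norms costs only powers of $T$. Condition (A4) is void. In (c), condition (A1) is immediate and (A2) follows from the Jordan form.

In (b), a mode $i$ with $\lambda_i=0$ gives the first part of (A.2). For $\zeta\in\mathcal V$, the coordinate $\psi(\zeta)=\mathbf e_i^\top V_t^{-1}\zeta_t$ does not depend on $t$. Let $\tilde\xi\in\mathcal V$ represent $\psi$ in the Euclidean inner product. Then $1\lesssim|\tilde\xi|\lesssim1$. Since $\psi(\tilde\xi)=|\tilde\xi|^2$, we also have $|\tilde\xi_b|\gtrsim1$.

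For the single defect $d_b=\tilde\xi_b$, one solution of the constraints is $z_t=\tilde\xi_t$ for $t\ge b$ and $z_t=0$ for $t<b$. The minimal solution is $z-\hat z$, where $\hat z$ is the orthogonal projection of $z$ onto $\mathcal V$. We have

$$\psi(\hat z)=\langle\tilde\xi,z\rangle\ge|\tilde\xi_b|^2\gtrsim1 .$$

Hence $|\hat z_a|\gtrsim1$. As $z_a=0$, this proves the second part of (A.2).

All bounds obtained so far are uniform over bounded quadratic perturbations.

**Nondegeneracy.** Let $Z_t$ be the perturbation of stage $t$. The vector $(\Phi_IH(\xi))_T$ for $I=\{0,\dots,T\}$ is affine in $Z_1$, with linear part $\Phi(T,1)Z_1(\xi_0)$. By (A.2), one of its components has a coefficient $\gtrsim e^{(\lambda-2\nu)T}$. The same is true in (c) if $\xi$ starts with a unit control, then follows a stabilizing feedback, and is normalized. Now (A.1) and the Borel–Cantelli lemma give (A8).

For (A7), fix a segment $\{a,\dots,b\}$ whose constant $K=e^{(\lambda-2\nu)\tau-3\nu s/2}$ exceeds a sufficiently large power of $M$. Condition on all perturbations except $Z=Z_{a+1}$ and $Z'=Z_b$.

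The number $\kappa(\xi)$ is affine in $(Z,Z')$. Its part linear in $Z$ is

$$e^{\lambda b+\nu s/2}q_{a+1}^\top Z(\xi_a),$$

which has a coefficient $\gtrsim K$ by (A.2).

The number $\gamma$ is a polynomial of degree at most three in $(Z,Z')$. Its part of degree one in $Z$ and degree two in $Z'$ is

$$e^{\lambda b+\nu s/2}\Big(q_{a+1}^\top Z\big(S_{a,b}Z'(P_{b-1})\big)+2q_b^\top Z'\big[S_{b-1,a+1}Z(P_a),\,S_{b-1,b}Z'(P_{b-1})\big]\Big),$$

where $Z'[\cdot,\cdot]$ is the symmetric bilinear map associated with $Z'$. Since $|P_{b-1}|\gtrsim e^{-\nu s/2}$, (A.2) shows that the first term has a coefficient

$$\gtrsim e^{\lambda\tau+\nu s/2}\,e^{-2\nu\tau}\,e^{-2\nu s}=K.$$

The coefficients of the second term are $\lesssim1$. Hence $\gamma$ also has a coefficient $\gtrsim K$.

Apply (A.1) to both polynomials with $\omega=T^{-12}$. Except with probability at most a constant times $T^{-4}$, we obtain $\beta\gtrsim K$ and $|\gamma|\gtrsim K$. There are at most $(T+1)^2$ segments, so the Borel–Cantelli lemma gives (A7) simultaneously for all such segments and all large $T$. For the nonlifted method the argument uses only $Z_1$ and $Z_T$. ∎
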